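\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=28mm]{geometry}
\renewcommand\thesection{\Roman{section}}
\renewcommand\thesubsection{\Alph{subsection}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dil}{\operatorname{dil}}
\newcommand{\stmt}[1]{\medskip\noindent\textbf{#1:}}
\newcommand{\pf}{\medskip\noindent\emph{Proof.} }
\newcommand{\eop}{\hfill$\square$\medskip}

\title{\textbf{Integral Control on Lie Groups with Unknown Actuators and Nonholonomic Constraints}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In this paper, we show that a regulator designed for a vector space can be used without retuning on any connected Lie group, and on any closed connected manifold with a metric transport map. The kinematics may be nonholonomic, provided that it is driftless and bracket generating (and left-invariant, on a group). We define an error signal through a hybrid filter that depends on the kinematics alone and uses exact measurements. We then prove that with this signal, every exponentially stable linear loop, whatever its actuator dynamics, brings the configuration exponentially to the target from every initial condition, and rejects the input disturbances that it rejects on the vector space. Under full actuation it also keeps its asymptotic decay rate. Conversely, on a non-abelian group, no smooth time-invariant finite-dimensional filter with an exponentially stable nominal PI loop works for all actuators: some stable actuator that the linear design tolerates creates a periodic orbit arbitrarily close to the target. Under explicit gain conditions, we also cover configuration-dependent biases in the actuated directions and mechanical systems with uncertain inertia.
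\end{abstract}

\section{INTRODUCTION}

Integral control removes a constant bias while requiring little knowledge of the plant. On a vector space it comes with a complete design theory. Actuator lags, flexible modes and delays are collected in a transfer function, and one stability test guarantees convergence for all initial states and all sizes of the bias. Satellites, underwater vehicles and wheeled robots, however, evolve on Lie groups, often with fewer inputs than degrees of freedom. Zhang, Sarlette and Ling \cite{ZSL} defined integral action on such spaces by transporting past commands to the current configuration, and proved bias rejection for fully actuated single and double integrators. Maithripala and Berg \cite{MB} independently obtained a PID controller for fully actuated mechanical systems. Three of the matters left open in \cite{ZSL} concern us here: actuator dynamics, which were expected to cause no essential difficulty; nonholonomic constraints; and general manifolds, where a constant bias need not even be defined. Behind all three is the question of how much of linear regulator design remains globally valid on a nonlinear space.

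Later work answers parts of this question. Configuration-dependent biases are rejected with large gains in \cite{ZLS}, which also gives a local result for a steered vehicle and leaves the general underactuated case open. The PID laws for constrained systems in \cite{MMB,CBMM} project a gradient on the constraints, and such smooth time-invariant laws cannot asymptotically stabilize a single configuration of a nonholonomic system \cite{Brockett}. Additional linear dynamics have been handled for a first-order actuator \cite{RCS}, under positive realness in observers \cite{ZF}, and under sufficient matrix inequalities on $SO(3)$ \cite{Aslam}. Known delays can be compensated for the unicycle \cite{KK,BK}. Already on the circle, a stable linearization does not ensure that a loop with integral action captures every bias \cite{Egan}.

The present paper leaves the linear controller as it is and changes the error signal fed to it. Theorem 1 gives, for each driftless bracket-generating kinematics of the types described below, a single filter with which \emph{every} exponentially stable linear loop converges globally and exponentially. The actuators may be coupled, unstable, non-minimum phase or delayed, and the filter needs no model of them and no bound on them. On a Lie group it measures only the configuration. As a consequence we characterize the left-invariant underactuated kinematics that can be regulated to a point under a body-fixed bias (Corollary 4). Theorem 7 shows that on a non-abelian group, neither a smooth error function nor a smooth filter with an exponentially stable nominal loop can play this role. In particular, the controller of \cite{ZSL} does not tolerate all the actuators that its linear counterpart does.

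Several ingredients are classical. The transported integral of the velocity is Cartan's development \cite{KN}, known in attitude control as the integrated body rate, and it is one part of the PID integral term of \cite{ZSL}. Stabilization by repeated open-loop steering appears in \cite{LO,MS}, and steering based on nilpotent approximation in \cite{CJL}. Lowering a gain until an unknown stable system accepts it is the principle of adaptive low-gain control \cite{LT}. Our contribution is to combine these through an estimate that holds uniformly at all distances from the target and involves only two constants of the loop.

\section{PRELIMINARIES AND NOTATION}

\subsection{Kinematics on Lie groups and manifolds}

The configuration $q$ lies in a smooth connected manifold $Q$ of dimension $n$, and the target is $r\in Q$. Velocities belong to a smooth distribution $\mathcal D\subset TQ$ of rank $m$, equipped with a scalar product. We assume that $\mathcal D$ is \emph{bracket generating}: its sections and their iterated Lie brackets span every tangent space. Full actuation means $m=n$. The actuators work in an orthonormal frame $E:\R^m\to\mathcal D_q$, so that $\dot q=E\xi$. We consider two settings.

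\begin{itemize}
\item[(G)] $Q=G$ is a Lie group, $r=e$, and $\dot g=g\xi$, where $\xi$ belongs to a subspace $V\cong\R^m$ that generates the Lie algebra $\mathfrak g$. We put $x=g$ and $\mathcal M=G$.
\item[(M)] $Q$ is compact without boundary, and $E$ is transported along the motion by any fixed metric connection on $\mathcal D$. We put $x=(q,E)$, a point of the compact bundle $\mathcal M$ of orthonormal frames of $\mathcal D$.
\end{itemize}
In both settings $x$ is assumed to be measured, and
\begin{equation}\label{kin}
\dot x=X(x)\xi ,
\end{equation}
where the $m$ columns of $X$ are independent smooth vector fields. We make them orthonormal for a Riemannian metric on $\mathcal M$, left-invariant in setting (G), whose distance is written $\dist$.

Let $d$ be the Carnot--Carath\'eodory distance on $Q$, that is, the least length of a curve tangent to $\mathcal D$ between two points. It is finite and continuous, and shortest curves exist \cite{ABB}. Our error function is $\phi(x)=d(q,r)$. Along \eqref{kin}, both the change in $\phi$ and the displacement in $\dist$ are at most $\int|\xi|$.

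For an absolutely continuous path $\gamma$ in $\R^m$ starting at $0$, we write $x*\gamma$ for the endpoint of \eqref{kin} from $x$ with $\xi=\dot\gamma$. For a vector $y$, the notation $x*y$ refers to the straight segment from $0$ to $y$. Thus $(x*(-y))*y=x$, and $g*y=g\exp(y)$ on a group.

There are constants $\bar\epsilon\in(0,1]$ and $c_0>0$, and a smooth $\R^m$-valued map $\Theta(x_0,x)$, such that
\begin{equation}\label{odo}
\Theta(x_0,x_0)=0,\qquad \|I-D_x\Theta(x_0,x)X(x)\|\le c_0\dist(x_0,x)\quad\text{if }\dist(x_0,x)\le\bar\epsilon .
\end{equation}
In setting (G), take the orthogonal projection of $\log(g_0^{-1}g)$ on $V$. In setting (M), take the components along $X(x_0)$ of the Riemannian logarithm of $x$ at $x_0$. The constants are uniform by invariance or by compactness.

We use the following facts on nilpotent approximation, which require no regularity of the point $r$ \cite{Bellaiche}, \cite[Ch.~10]{ABB}. Let $Y=(Y_1,\dots,Y_m)$ be an orthonormal frame of $\mathcal D$ near $r$. There are coordinates $p\in\R^n$ centered at $r$, and dilations $\dil_\ell(p)=(\ell^{w_1}p_1,\dots,\ell^{w_n}p_n)$ with integers $w_i\ge1$, such that as $\ell\to0$:
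\begin{itemize}
\item[(F1)] the fields $Y^\ell=\ell\,\dil_\ell^*Y$ converge, with their derivatives, uniformly on compact sets;
\item[(F2)] $d^\ell(p,p')=\ell^{-1}d(\dil_\ell p,\dil_\ell p')$ converges uniformly on compact sets to a continuous distance $\hat d$;
\item[(F3)] for each $R$, there is a cube $\mathcal K$ such that $\dil_\ell\mathcal K$ contains the $d$-ball of radius $R\ell$ around $r$ for all small $\ell$.
\end{itemize}

\subsection{Loops designed on a vector space}

We call \emph{loop} everything that lies between an error signal $y\in\R^m$ and the velocity $\xi$, namely the controller, the actuators and their disturbances:
\begin{equation}\label{loop}
\dot z=f_1(t,z,y,x),\qquad \xi=f_2(t,z,y,x).
\end{equation}
The maps are continuous, locally Lipschitz in $(z,y,x)$, and may also involve delayed values of $z$ and $y$. The dependence on $x$ serves for configuration-dependent biases. On a vector space, $y$ is the position error and $\dot y=\xi$; we call this the \emph{flat} closed loop. A \emph{motion} is a solution of \eqref{kin},\eqref{loop} for an arbitrary locally absolutely continuous $y$, and its \emph{defect} is
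$$v=\xi-\dot y .$$
A loop is \emph{admissible} if it has the following two properties.
\begin{itemize}
\item[(A1)] If $|v|\le C(1+|\xi|)$ for some $C$, then $z,y,\xi$ remain bounded on bounded time intervals.
\item[(A2)] There are $\alpha,K,\delta>0$ such that every motion with $|v|\le\delta(1+|\xi|)$ for all large $t$ satisfies, for some $c\ge0$ and all $t\geq 0$,
\end{itemize}
\begin{equation}\label{star}
|y(t)|+|\xi(t)|\le N(t):=ce^{-\alpha t}+K\int_0^te^{-\alpha(t-s)}|v(s)|\,ds .
\end{equation}

\paragraph*{Example: linear loops.} Consider
\begin{equation}\label{lin}
\dot z=Az+By+B_1\beta(t),\qquad \xi=Cz+Dy+D_1\beta(t),\qquad
\mathcal A=\begin{bmatrix}D&C\\B&A\end{bmatrix}.
\end{equation}
Assume that the flat closed loop is stable, i.e.\ $\|e^{\mathcal At}\|=O(e^{-\alpha t})$ with $\alpha>0$. Assume also that it \emph{rejects} $\beta$, i.e.\ it has a solution $z_*(t)$ with $y\equiv0$. The latter is automatic for constant $\beta$ if the controller integrates $y$; other internal models give it for ramps or sinusoids. Along any motion, $\zeta=(y,z-z_*)$ satisfies
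$$\dot\zeta=\mathcal A\zeta-(v,0),\qquad \xi=[D\;\;C]\,\zeta .$$
Gronwall's inequality gives (A1), and variation of constants gives \eqref{star} with $c=K|\zeta(0)|$. So \emph{every stable linear loop that rejects its disturbance is admissible}. The same argument applies to exponentially stable linear loops with retarded delays \cite{HVL}.

\section{A DEFINITION OF THE ERROR SIGNAL BY INTEGRATION}

The integral of the transported velocity, $y=y(0)+\int\xi$, has zero defect. A loop fed with it behaves exactly as on a vector space, however fast the system turns. But $y\to0$ does not imply $q\to r$, because a closed path in $\R^m$ need not produce a closed path in $Q$. We therefore add a slow correction $\nu$. We also replace the velocity by increments of $x$.

Time is divided into stages $[t_k,t_{k+1}]$, with $t_0=0$, $t_{k+1}=t_k+1/\epsilon_k$ and $0<\epsilon_k\le\bar\epsilon$. The value $y(0)$ is arbitrary.

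\stmt{Definition 1a} (integration) The anchor times in stage $k$ are $t_k$ and, successively, the first times at which $x$ is at distance $\epsilon_k$ from its value at the previous anchor time. From an anchor time $\tau$ to the next one,
$$y(t)=y(\tau)+\Theta(x(\tau),x(t))-\int_\tau^t\nu(s)\,ds .$$

\stmt{Definition 1b} (correction) At time $t_k$, set
$$h_k=x(t_k)*(-y(t_k)),\qquad \phi_k=\phi(h_k),\qquad \ell_k=\min(1,\phi_k).$$
On stage $k$, $\nu$ is an input of constant norm $\epsilon_k\ell_k$ which, applied to \eqref{kin} from $h_k$, would cover the first $\ell_k$ units of length of a shortest curve to the target. Any shortest curve may be chosen.

\stmt{Definition 1c} (tuning) The \emph{fixed filter} has $\epsilon_k\equiv\epsilon$. The \emph{self-tuning filter} starts with $\epsilon_0=\bar\epsilon$ and records
$$\mu_k=\sup_{t\in[t_k,t_{k+1}]}\big(\phi(x(t))+|y(t)|+\dist(x(\tau),x(t))\big),$$
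where $\tau$ is the latest anchor time. It sets $\epsilon_{k+1}=\epsilon_k/2$ if $\mu_k>(4/5)^k$, and $\epsilon_{k+1}=\epsilon_k$ otherwise.
\medskip

The point $h_k$ is where the system would arrive if the loop removed the error $y(t_k)$ along a straight line. It carries the part of the error that the loop cannot see. By keeping $y$ small, the loop is then led to execute $\nu$. Nothing in the self-tuning filter depends on the loop.

By \eqref{odo}, the defect produced by either filter is
\begin{equation}\label{def}
v=\nu+\sigma,\qquad |\nu|=\epsilon_k\ell_k,\qquad |\sigma|\le c_0\dist(x(\tau),x(t))\,|\xi|\le c_0\epsilon_k|\xi| .
\end{equation}
Since $\ell_k\le\phi(x(t_k))+|y(t_k)|\le\mu_k$, we have in particular
\begin{equation}\label{def2}
|v|\le\min(\epsilon_k,\mu_k)\,(1+c_0|\xi|).
\end{equation}

\section{CONVERGENCE ON LIE GROUPS AND MANIFOLDS}

In this section we prove the main result, extend it to some nonlinear loops, and show what prevents a smooth version of it. We write $\mathcal E(t)=\phi(x(t))+|y(t)|+|\xi(t)|$. Exponential convergence means a bound $Ce^{-\lambda t}$, where $C$ and $\lambda>0$ may depend on the solution.

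\subsection{Basic results}

\stmt{Theorem 1} In setting (G) or (M), close any admissible loop through Definitions 1a--1c. For every initial condition the solution exists for all $t\ge0$, and the following hold.
\begin{itemize}
\item[(a)] With the self-tuning filter, $\epsilon_k$ changes finitely many times and $\mathcal E(t)\to0$ exponentially.
\item[(b)] With the fixed filter, $\mathcal E(t)\to0$ exponentially if $\epsilon$ is below a threshold that depends only on the kinematics and on $\alpha,K,\delta$.
\item[(c)] In cases (a) and (b), $\sup_t\mathcal E(t)\to0$ as $\phi(x(0))+c\to0$, where $c$ is the constant in \eqref{star}.
\item[(d)] In cases (a) and (b), under full actuation, $\mathcal E(t)=O(e^{-\alpha t})$.
\end{itemize}

For linear loops, (c) expresses stability with respect to the initial state. Moreover $v\to0$ by \eqref{def}, hence $z-z_*\to0$: the integral term reaches the value that cancels the bias. The proof rests on two lemmas. The first says that a given relative accuracy in executing a plan suffices at every distance from the target.

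\stmt{Lemma 2} For each $\Lambda\ge1$ there is $\theta\in(0,1]$ with the following property. Let $x\in\mathcal M$ with $\ell=\min(1,\phi(x))>0$. Let $\gamma,\gamma'$ be paths from $0$ in $\R^m$, defined on the same interval, with lengths at most $\Lambda\ell$ and $\sup|\gamma-\gamma'|\le\theta\ell$. Then the configurations of $x*\gamma$ and $x*\gamma'$ are at $d$-distance at most $\ell/2$.

\pf Suppose first that $\dot p=F(p)\dot\gamma$ and $\dot p'=F(p')\dot\gamma'$ start at the same point of a Euclidean space. Suppose also that they stay in a convex set where $F$ and $DF$ are bounded by $M$, and that both paths have length at most $\Lambda$. Write
$$p-p'=\int(F(p)-F(p'))\,d\gamma+\int F(p')\,d(\gamma-\gamma').$$
Integrating the last term by parts and applying Gronwall's inequality gives
\begin{equation}\label{gron}
\sup|p-p'|\le(M+M^2\Lambda)\,e^{M\Lambda}\sup|\gamma-\gamma'| .
\end{equation}

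Now let $\ell$ be small. Both curves in $Q$ stay within $d$-distance $(1+\Lambda)\ell$ of $r$. By (F3) they can be written $q=\dil_\ell p$, with $p$ in a fixed cube $\mathcal K$. Write $E=Y(q)O$ with $O$ an orthogonal matrix, and $\gamma=\ell\tilde\gamma$. Then
$$\dot p=Y^\ell(p)\,O\,\dot{\tilde\gamma},\qquad
\dot O=-\ell\sum_j(O\dot{\tilde\gamma})_j\,\Omega_j(\dil_\ell p)\,O ,$$
where $\Omega_j$ is the smooth connection matrix along $Y_j$. In setting (G) we take $Y=X$, $O=I$ and $\Omega_j=0$. By (F1), the coefficients are bounded in $C^1$ on $\mathcal K\times\{\|O\|\le1\}$, uniformly for small $\ell$. By \eqref{gron}, the two endpoints thus satisfy $|p-p'|\le C\theta$, with $C$ independent of $\ell$. Using (F2), choose $\bar\ell\in(0,1)$ such that all this holds and $|d^\ell-\hat d|\le1/4$ on $\mathcal K\times\mathcal K$ for $\ell\le\bar\ell$. For small $\theta$, uniform continuity gives $\hat d(p,p')\le1/4$. Hence $d^\ell(p,p')\le1/2$, as claimed.

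For $\bar\ell\le\ell\le1$, both curves stay in a fixed compact subset of $\mathcal M$, after a left translation of $x$ to $e$ in setting (G). Embed $\mathcal M$ in a Euclidean space and extend $X$ from that subset to compactly supported fields. By \eqref{gron} and uniform continuity of $d$, the final configurations are within $\bar\ell/2$ of each other if $\theta$ is small. \eop

\stmt{Lemma 3} Given $\alpha,K$, there are $\epsilon_*>0$ and $C_1,C_2\geq 1$ with the following property. For a closed-loop solution satisfying \eqref{star}, put $N_k=N(t_k)$ and $U_k=\phi_k+4C_1N_k$. On every stage with $\epsilon_k\le\epsilon_*$,
\begin{equation}\label{lyap}
U_{k+1}\le U_k-\tfrac14\min(1,U_k),\qquad \max\big(N(t),\mathcal E(t),\mu_k\big)\le C_2U_k .
\end{equation}

\pf Let $\kappa=\max(1,2/\alpha,2K/\alpha)$, take $\theta$ from Lemma 2 with $\Lambda=6\kappa$, and set
$$C_1=\frac{17\kappa}{\theta},\qquad C_2=6\kappa,\qquad
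\epsilon_*=\min\Big(\frac\alpha2,\;\frac{\theta}{272\,\kappa^2(1+c_0)}\Big).$$
We have $\dot N=-\alpha N+K|v|$ and $Kc_0\epsilon_k\le\alpha/2$. So \eqref{def} gives $\dot N\le-\frac\alpha2N+K\epsilon_k\ell_k$. Over the stage, whose duration is $1/\epsilon_k$, this implies
\begin{equation}\label{N}
\sup N\le N_k+\kappa\epsilon_k\ell_k,\qquad
\int N\le\kappa(N_k+\ell_k),\qquad
N_{k+1}\le\tfrac12N_k+\kappa\epsilon_k\ell_k .
\end{equation}

Let $\gamma'$ be the path made of three pieces: the segment from $0$ to $y(t_k)$, the curve $y(t_k)+\int_{t_k}^t\xi$, and a segment with increment $-y(t_{k+1})$. Then $h_k*\gamma'=h_{k+1}$. Let $\gamma$ equal $\int_{t_k}^t\nu$ on the middle piece and be constant on the other two. It has length $\ell_k$, and $\phi(h_k*\gamma)=\phi_k-\ell_k$. On the middle piece,
$$\gamma'-\gamma=y(t)+\int_{t_k}^t\sigma ,$$
and along the last piece the term $y(t_{k+1})$ shrinks to zero. Therefore \eqref{N} gives
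\begin{align*}
\sup|\gamma'-\gamma|&\le\sup N+c_0\epsilon_k\int N\le2N_k+\tfrac12\theta\ell_k,\\
\operatorname{length}(\gamma')&\le N_k+\int N+N_{k+1}\le3\kappa(N_k+\ell_k).
\end{align*}
If $N_k<\theta\ell_k/4$, Lemma 2 applies at $h_k$ and yields $\phi_{k+1}\le\phi_k-\ell_k/2$. Otherwise $\ell_k\le4N_k/\theta$, and we use $\phi_{k+1}\le\phi_k+\operatorname{length}(\gamma')$. In both cases
$$\phi_{k+1}\le\phi_k-\tfrac12\ell_k+C_1N_k .$$
Add $4C_1$ times the last inequality of \eqref{N}. Since $4C_1\kappa\epsilon_k\le1/4$, we get
$$U_{k+1}\le U_k-\tfrac14(\ell_k+4C_1N_k)\le U_k-\tfrac14\min(1,U_k).$$
Finally, on the stage we have $N\le N_k+\ell_k\le U_k$, $\phi(x)\le\phi_k+\operatorname{length}(\gamma')\le4\kappa U_k$ and $\dist(x(\tau),x)\le\int N\le\kappa U_k$. This gives the second bound. \eop

\noindent\emph{Proof of Theorem 1.} Between anchor times the closed loop is a differential equation, possibly with delays, with a locally Lipschitz right-hand side and the bounded forcing $\nu$. By \eqref{def2} and (A1), $z,y,\xi$ are bounded on bounded intervals. Thus $x$ moves at bounded speed, anchor times do not accumulate, and the solution exists for all $t\ge0$.

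(b) If $\epsilon\le\min(\bar\epsilon,\epsilon_*,\delta/(1+c_0))$, then \eqref{def2} and (A2) give \eqref{star}. By \eqref{lyap}, $U_k\le1$ after finitely many stages, and $U_{k+1}\le\frac34U_k$ from then on.

(a) If $\epsilon_k$ is halved infinitely often, then $\epsilon_k\to0$. Otherwise $\mu_k\to0$. In either case \eqref{def2} and (A2) give \eqref{star}. In the first case Lemma 3 applies to all late stages, so $\mu_k=O((3/4)^k)$ and the halving stops, a contradiction. Hence the stages eventually have constant duration and satisfy $\mu_k\le(4/5)^k$. For large $k$, \eqref{def2} gives $\dot N\le-\frac\alpha2N+K\mu_k$. Thus $N$ decays exponentially, and so does $\mathcal E\le\mu_k+N$.

(c) Let $W_k=\max(\phi_k,N_k)$, so that $W_0\le\phi(x(0))+c$. Once $\epsilon_k\le\epsilon_*$, Lemma 3 bounds all later values of $\mathcal E$ by a fixed multiple of $W_k$. This settles case (b).

In case (a), the stages with $\epsilon_k>\epsilon_*$ last less than $1/\epsilon_*$ and satisfy $\dot N\le Kc_0N+K\ell_k$. On each of them, $W_{k+1}$ and $\mathcal E$ are therefore at most $C_3W_k$, for a fixed $C_3\ge1$. Among them, the number that end with a halving is bounded in terms of $\bar\epsilon/\epsilon_*$. Choose $j$ so large that $\bar\mu=(4/5)^j$ satisfies $Kc_0\bar\mu\le\alpha/2$. On a stage $k\ge j$ without halving, $\phi_{k+1}\le\bar\mu$ and $\dot N\le-\frac\alpha2N+K\bar\mu$, so $\max(W_k,\kappa\bar\mu)$ does not increase. Altogether
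$$\sup_t\mathcal E(t)\le C_4\max(C_3^{\,j}W_0,\;\bar\mu),$$
with $C_4$ independent of $j$ and of the solution. Take $j$ large and then $W_0$ small.

(d) Consider late stages, which have constant duration and $\ell_k=\phi_k$. With $\gamma,\gamma'$ constructed as in Lemma 3, let $L_k=\ell_k+\operatorname{length}(\gamma')$. Then $L_k=O(\ell_k+\sup N)$, the supremum being over the stage. By \eqref{def}, $|\sigma|\le c_0L_k|\xi|$. So the endpoints of $\gamma$ and $\gamma'$ differ by $|\int\sigma|\le c_0L_k^2$.

In a chart around $r$, the frame $E$ varies by $O(L_k)$ along either curve issued from $h_k$. Each curve therefore has a displacement equal to the initial frame applied to the endpoint of its path, up to $O(L_k^2)$. The curve driven by $\gamma$ ends at $r$, and $d$ is Riemannian because $m=n$. Hence $\ell_{k+1}=O(L_k^2)$.

Suppose that $N$ and $\ell_k$ decay at rate $\lambda>0$ in time, as they do for some $\lambda$. Then $\ell_k$ and $|v|\le\ell_k+c_0L_kN$ decay at rate $2\lambda$. If $2\lambda\le\alpha$, the formula \eqref{star} for $N$ lets us replace $\lambda$ by $3\lambda/2$. After finitely many such steps $2\lambda>\alpha$, and then $N=O(e^{-\alpha t})$. The bound $\phi(x(t))\le\phi_k+L_k$ concludes the proof. \eop

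The underactuated model discussed in \cite{ZSL} is
\begin{equation}\label{under}
g^{-1}\dot g=u+\beta,\qquad u\in V,
\end{equation}
where $\beta\in\mathfrak g$ collects the nominal drift and a constant body-fixed bias. For regulation to a point, the obstruction noted there, namely an unactuated component of $\beta$, is the only one besides controllability.

\stmt{Corollary 4} Let $G$ be connected and let $V\subset\mathfrak g$ be any subspace. Every initial configuration of \eqref{under} can be driven asymptotically to $e$ by a bounded input if and only if $\beta\in V$ and $V$ generates $\mathfrak g$. In that case, for all $k_p,k_i>0$, the law $u=-k_py-k_i\int y$ with the self-tuning filter does so exponentially, without knowledge of $\beta$.

\pf Sufficiency is Theorem 1 for a stable linear loop. Conversely, let $g\to e$ with $u$ bounded, and let $\lambda$ be a linear form vanishing on $V$. Then $\frac{d}{dt}\lambda(\log g)\to\lambda(\beta)$, which forces $\lambda(\beta)=0$. So $\beta\in V$, and trajectories stay in the left cosets of the connected subgroup generated by $V$. A trajectory converging to $e$ eventually stays in one plaque of a foliation chart at $e$, and that plaque must contain $e$. Thus $g(0)$ belongs to the subgroup, which must be all of $G$. \eop

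\subsection{Direct extensions}

To extend Theorem 1, it suffices to check admissibility. We first take a smooth configuration-dependent bias $\beta=b(x)$, for which $\dot\beta=S(x)\xi$ with $S=Db\,X$. In setting (M), a vector field $\mathsf b$ tangent to $\mathcal D$ gives $b(x)=E^{-1}\mathsf b(q)$ and $S(x)\xi=E^{-1}\nabla_{E\xi}\mathsf b$. No notion of constant bias is needed.

\stmt{Proposition 5} Let $\beta=b(x)$ with $S$ bounded.
\begin{itemize}
\item[(i)] Suppose that \eqref{lin} is stable and rejects all constant biases. Let $T(s)$ be its flat closed-loop transfer matrix from $\beta$ to $y$. The loop is admissible if $\|T\|_\infty\sup\|S\|<1$.
\item[(ii)] The PI loop $\xi=-k_py-k_i\int y+b(x)$, with $k_i>0$, is admissible if there are $L<k_p$ and a scalar product on $\R^m$ such that $\langle S(x)\xi,\xi\rangle\le L\langle\xi,\xi\rangle$ for all $x,\xi$.
\end{itemize}

\pf (i) There is a matrix $Z$ with $AZ+B_1=0$ and $CZ+D_1=0$. Put $\zeta=(y,z-Z\beta)$, $\mathcal Bw=(0,-Zw)$ and $\mathcal C=[D\;\;C]$. Then
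$$\dot\zeta=\mathcal A\zeta+\mathcal B\dot\beta-(v,0),\qquad \xi=\mathcal C\zeta,\qquad T(s)=\mathcal C(sI-\mathcal A)^{-1}\mathcal B .$$
With $L=\sup\|S\|$, the strict bounded real lemma \cite{Boyd} provides $P\succ0$ and $\varsigma>0$ such that, for all $\zeta,w$,
$$2\zeta^TP(\mathcal A\zeta+\mathcal Bw)\le-\varsigma|\zeta|^2+|w|^2-L^2|\mathcal C\zeta|^2 .$$
Since $|\dot\beta|\le L|\mathcal C\zeta|$, the function $\mathcal V=\zeta^TP\zeta$ satisfies
\begin{equation}\label{sq}
\tfrac{d}{dt}\sqrt{\mathcal V}\le-\alpha\sqrt{\mathcal V}+K'|v|
\end{equation}
for some $\alpha,K'>0$. This gives (A1) and (A2).

(ii) Here $\dot y=\xi-v$ and $\dot\xi=(S-k_pI)\xi-k_iy+k_pv$. In the given scalar product, let $\mathcal V=\|\xi\|^2+k_i\|y\|^2+2\varsigma\langle y,\xi\rangle$, which is positive definite for small $\varsigma>0$. Then
$$\tfrac12\dot{\mathcal V}\le-(k_p-L-\varsigma)\|\xi\|^2-\varsigma k_i\|y\|^2+\varsigma\langle y,(S-k_pI)\xi\rangle+O(\sqrt{\mathcal V}\,|v|).$$
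As $S$ is bounded, \eqref{sq} follows for small $\varsigma$. \eop

Condition (i) is the usual small-gain condition on a vector space, with no loss due to curvature or constraints. Condition (ii) is sharp already on $\R$, with $b(x)=Lx$.

We next consider a mechanical system in setting (G), with left-invariant kinetic energy and constraint $\xi\in V$. Its equations restricted to $V$ have a constant inertia $J\succ0$ and a quadratic term $\Gamma$ with $\xi\cdot\Gamma(\xi)=0$ and $|\Gamma(\xi)|\le\gamma_0|\xi|^2$. We use the PID structure of \cite{ZSL}, which measures $\xi$, with the error saturated by $\chi(y)=y/\sqrt{1+|y|^2}$:
\begin{equation}\label{mech}
J\dot\xi=\Gamma(\xi)-k_p\chi(y)-k_d\xi+k_iF_i+F_B,\qquad \dot F_i=-k_p\chi(y)-k_d\xi .
\end{equation}
The saturation and the function $\mathcal V_0$ below follow Arimoto's approach to robot PID control \cite{Arimoto}.

\stmt{Proposition 6} For positive gains with $k_d^2>k_p(\|J\|+\gamma_0)$, and any constant bias $F_B$, the loop \eqref{mech} is admissible.

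\pf Put $\lambda=k_p/k_d$, $w=-k_iF_i-F_B$ and
$$\mathcal V_0=\tfrac12\xi\cdot J\xi+\lambda\chi(y)\cdot J\xi+2k_p\big(\sqrt{1+|y|^2}-1\big)+\frac{|w|^2}{2k_ik_d}.$$
The third term is at least $k_p|\chi(y)|^2$, and $\lambda^2\|J\|<k_p$. So $\mathcal V_0$ is proper, positive definite and nondegenerate at the origin. Using $|\chi|\le1$ and $\|D\chi\|\le1$, we get
\begin{align*}
\dot{\mathcal V}_0&\le-\big(k_d-\lambda(\|J\|+\gamma_0)\big)|\xi|^2-\lambda k_p|\chi(y)|^2+C(|\xi|+|\chi(y)|)\,|v|,\\
\tfrac{d}{dt}\big(\chi(w)\cdot J\xi\big)&\le-\tfrac12|\chi(w)|^2+C(|\xi|^2+|\chi(y)|^2).
\end{align*}
Let $\mathcal V=\mathcal V_0+\varsigma\chi(w)\cdot J\xi$ with $\varsigma>0$ small, and $R^2=|\xi|^2+|\chi(y)|^2+|\chi(w)|^2$. There are positive constants such that
$$\dot{\mathcal V}\le-c_1R^2+c_2R|v|,\qquad c_3\min(1,\mathcal V)\le R^2\le c_4\mathcal V .$$
If $|v|\le C(1+|\xi|)$, then $\dot{\mathcal V}\le C'(1+\mathcal V)$, which gives (A1). If $|v|\le\delta(1+|\xi|)$ with $\delta$ small, then $\dot{\mathcal V}\le-c_1c_3/2$ whenever $\mathcal V\ge1$. So $\mathcal V\le1$ from some time on. In that region \eqref{sq} holds and $|y|+|\xi|\le C\sqrt{\mathcal V}$. Enlarging $c$ to cover the initial interval gives \eqref{star}. \eop

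\subsection{A limitation of smooth error signals}

Theorem 1 escapes the obstructions of \cite{Brockett,BB} because the filter is hybrid. Under full actuation, one might still hope that a smooth filter works for all loops near the target, where topology plays no role. Consider
\begin{equation}\label{smooth}
\dot g=g\xi,\qquad \dot\eta=F(g,\xi,\eta),\qquad y=\Upsilon(g,\eta),\qquad \dot z=y,\qquad u=-k_py-k_iz,
\end{equation}
with $k_p,k_i>0$, $\eta$ finite-dimensional or absent, and $F,\Upsilon$ smooth with $F(e,0,0)=0$ and $\Upsilon(e,0)=0$. This includes $y=\log g$ near $e$, and the PI controller of \cite{ZSL} for an error function with a nondegenerate minimum.

\stmt{Theorem 7} Let $\mathfrak g$ be non-abelian. Assume that \eqref{smooth} with the ideal actuator $\xi=u$ has a Hurwitz linearization at $(g,\eta,z)=(e,0,0)$. For every neighborhood of this point there is a stable proper rational actuator $\xi=H(s)u$, with $H(0)=I$, such that:
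\begin{itemize}
\item the flat closed loop with this actuator and the same PI gains is exponentially stable;
\item the closed loop \eqref{smooth} with this actuator has a periodic solution on which $g$ is not constant and $(g,\eta,z)$ stays in the neighborhood.
\end{itemize}

\pf We show that the Lie bracket forces a quadratic term in the defect, and then build an actuator that feeds this term back at three resonant frequencies.

\emph{Step 1: the quadratic term.} Set $\xi=u+w$. The defect $v=\xi-\dot y$ is a smooth function of the state and of $w$. For a given period, the implicit function theorem associates to each small periodic $w$ a unique small periodic solution. This defines a smooth map $v=\mathcal N(w)$ on the periodic Sobolev space $W^{1,2}$. Its complexified derivatives at $0$ have the form
$$D\mathcal N[ae^{i\omega t}]=\mathcal N_1(\omega)a\,e^{i\omega t},\qquad
D^2\mathcal N[ae^{i\omega t},a'e^{i\omega't}]=\mathcal N_2(\omega,\omega')[a,a']\,e^{i(\omega+\omega')t}.$$
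The kernels are built from resolvents of the Hurwitz linearization. They are thus rational, without real poles, and independent of the period.

Let $p=\log g$. Its linear frequency response to $w$ is $\Pi(\omega)=(i\omega)^{-1}(I+O(1/\omega))$, which is invertible for large $\omega$. We have $\xi=\dot p-\frac12[p,\dot p]+O(|p|^2|\dot p|)$, and both $\dot p$ and $\dot y$ have zero mean. For $w=\rho(ae^{i\omega t}+\bar ae^{-i\omega t})$, the mean of $v$ is therefore
$$i\omega\rho^2\,[\Pi(\omega)a,\overline{\Pi(\omega)a}]+O(\rho^3).$$
The bracket is nonzero when the real and imaginary parts of $\Pi(\omega)a$ do not commute. Hence $\mathcal N_2\not\equiv0$.

\emph{Step 2: three frequencies.} Take $\omega_1+\omega_2+\omega_3=0$, and let $\{j,k,l\}=\{1,2,3\}$. The following conditions hold on an open dense subset of this plane. The six numbers $\pm\omega_k$ are distinct. The only way to write $\omega_k$ as a sum of two of them is $-\omega_j-\omega_l$. Each $\mathcal N_2(-\omega_j,-\omega_l)$ is nonzero, and $\Pi(\omega_1)$ is invertible. Fix rational frequencies in this subset, and a common period.

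Since $n\ge2$, generic vectors $a_1,a_2,a_3\in\mathbb C^n$ satisfy
$$a_k\wedge\mathcal N_2(-\omega_j,-\omega_l)[\bar a_j,\bar a_l]\ne0,\qquad k=1,2,3.$$
From now on, sums run over $k=\pm1,\pm2,\pm3$, with $\omega_{-k}=-\omega_k$, and vectors with index $-k$ are complex conjugates. For $w_0=\rho\sum a_ke^{i\omega_kt}$, the Fourier coefficient of $\mathcal N(w_0)$ at $\omega_k$, $k=1,2,3$, is
$$v_k=\rho\,\mathcal N_1(\omega_k)a_k+\rho^2\mathcal N_2(-\omega_j,-\omega_l)[\bar a_j,\bar a_l]+O(\rho^3).$$
The $\rho^2$ coefficient of $a_k\wedge v_k$ is nonzero, so $a_k$ and $v_k$ are independent for all small $\rho>0$. Fix $\rho$ so small that, in addition, the response to $w_0$ lies in the interior of the given neighborhood and $p$ has a nonzero coefficient at $\omega_1$. Choose row vectors $\lambda_k$ with $\lambda_kv_k=1$ and $\lambda_ka_k=0$.

\emph{Step 3: closing the loop.} For $\mu>0$ and $f_1,f_2,f_3\in\mathbb C^n$, define
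$$\Delta(s)=\sum_k\frac{s\,(1+i\omega_k)}{i\omega_k\,(1+s)}\;\frac{\mu}{s-i\omega_k+\mu}\;f_k\lambda_k .$$
This matrix is real rational, stable and strictly proper, with $\Delta(0)=0$. As $\mu\to0$, its action on functions of the fixed period converges in operator norm. The limit is the multiplier equal to $f_k\lambda_k$ at $\omega_k$ and to zero at all other harmonics. Consider
\begin{equation}\label{fix}
w_0+w_1=\Delta\,\mathcal N(w_0+w_1),
\end{equation}
with unknowns $(f_k)$ and $w_1$, where $w_1$ has no harmonics at the six frequencies $\omega_k$. At $\mu=0$ it has the solution $f_k=\rho a_k$, $w_1=0$. There, the derivative of the difference of the two sides is block triangular, with diagonal blocks $-I$ for $(f_k)$ and $I$ for $w_1$. The implicit function theorem with a continuous parameter thus solves \eqref{fix} for small $\mu>0$, with $f_k\to\rho a_k$ and $w_1\to0$. The resulting periodic solution stays in the neighborhood, has nonconstant $g$, and satisfies $\xi=u+\Delta(\xi-\dot y)$. Comparing harmonics, including the mean, gives $\xi=Hu$ with
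$$H(s)=(I-\Delta(s))^{-1}\Big(I+\frac{s^2}{k_ps+k_i}\,\Delta(s)\Big).$$
This $H$ is proper, and $H(0)=I$.

\emph{Step 4: stability.} Uniformly for $\operatorname{Re}s\ge0$, with $i\omega_k$ the nearest of the six points to $s$,
$$\Delta(s)=\frac{\mu}{s-i\omega_k+\mu}\,\rho\,a_k\lambda_k+o(1)\qquad(\mu\to0).$$
The fraction has modulus at most $1$, and $a_k\lambda_k$ is nilpotent. So $\det(I-\Delta)=1+o(1)$ on that half-plane, and $H$ is stable for small $\mu$. A minimal realization of $H$ then has a periodic state under the periodic input $u$, which completes the periodic solution. If $\pi_H$ is the characteristic polynomial of this realization, that of the flat closed loop is
$$\pi_H(s)\det\big(s^2I+(k_ps+k_i)H(s)\big)=\pi_H(s)\,\frac{(s^2+k_ps+k_i)^n}{\det(I-\Delta(s))}.$$
It has no zero with $\operatorname{Re}s\ge0$. \eop

On an abelian group, $y=\log g$ makes the closed loop near $e$ identical to the flat one, and no such orbit exists. The limitation is thus due to non-commutativity alone. It occurs even on contractible groups such as the Heisenberg group. We make no claim that the periodic orbit is attracting.

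\section{APPLICATION EXAMPLES}

We return to the two applications of \cite{ZSL} and add one on a sphere. All use the self-tuning filter.

\subsection{Attitude control of a satellite}

On $SO(3)$, with three actuated axes and the usual metric, the filter is explicit:
$$h_k=g(t_k)\exp(-y(t_k)),\qquad
y(t)=y(\tau)+\log\big(g(\tau)^Tg(t)\big)+\epsilon_k\,(t-\tau)\,\frac{\log h_k}{\max(1,|\log h_k|)},$$
where $\log$ is a rotation vector of smallest norm. Any stable linear design from $y$ to the angular velocity, with integral action, then rejects a body-fixed bias of any size. It does so from every attitude and at its own asymptotic rate. If only two components of the angular velocity are actuated and the third is zero, $V$ still generates $\mathfrak{so}(3)$. Theorem 1 then gives exponential convergence of the whole attitude.

Now let the fully actuated PI loop have a body-fixed and an inertial bias at the same time, $b(g)=\omega_B^l+g^T\omega_B^r$. In \cite{ZSL} these are treated separately, with different controllers. Here $S\xi=-\xi\times g^T\omega_B^r$ is skew-symmetric. By Proposition 5(ii), both are rejected, for all magnitudes and all positive gains.

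\subsection{An underwater vehicle in a current}

On $SE(3)$, write $\xi=(\omega,\mathsf v)$ and let $R$ be the attitude. A uniform current $\mathsf c$ and a body-fixed bias give $b(g)=\xi_B+(0,R^T\mathsf c)$. The first-order crossed result of \cite{ZSL} does not apply, since the adjoint representation is not unitary. We have $S\xi=(0,-\omega\times R^T\mathsf c)$. For the scalar product with squared norm $M^2|\omega|^2+|\mathsf v|^2$, this gives $\|S\|\le|\mathsf c|/M$, which is below $k_p$ for large $M$. The weight $M$ appears only in the proof. So Proposition 5(ii) covers every current and all positive gains. The conclusion persists with only two actuated rotation axes, provided that all translations are actuated and $\xi_B\in V$.

\subsection{Pointing on a sphere}

Take $Q=S^2$ with full actuation and Levi-Civita transport. There is no nonzero parallel vector field. Nevertheless, by Proposition 5(ii), PI control with $k_i>0$ rejects every smooth bias $\mathsf b$ for which the symmetric part of $\nabla\mathsf b$ is everywhere below $k_p$. That part vanishes for Killing fields, such as $\mathsf b(q)=\omega_B\times q$. The same holds on any closed connected Riemannian manifold. Killing fields thus share the main property of constant biases: any positive gains reject them at any magnitude.

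\section{CONCLUSIONS}

We have defined an error signal that integrates the transported motion and slowly corrects what this integral misses. For the driftless bracket-generating kinematics of settings (G) and (M), one such filter makes every stable linear regulator globally and exponentially convergent, without information on its actuators. On non-abelian groups, smooth filters with an exponentially stable nominal loop cannot have this property, even near the target.

The filter needs the kinematics, its shortest curves and exact measurements, including the transported frame in setting (M). We have not analyzed measurement noise, under which the tuning rule would have to be modified. With nonholonomic constraints the guaranteed rate may be much slower than that of the flat loop. Finally, we have treated fixed targets and biases along the actuated directions. Moving targets, and inertial biases with an unactuated component, are not covered by our results.

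\begin{thebibliography}{99}\small
\bibitem{ZSL} Z.~Zhang, A.~Sarlette and Z.~Ling. Integral control on Lie groups. \emph{Systems \& Control Letters} 80:9--15, 2015. arXiv:1410.7614.
\bibitem{MB} D.H.S.~Maithripala and J.M.~Berg. An intrinsic PID controller for mechanical systems on Lie groups. \emph{Automatica} 54:189--200, 2015.
\bibitem{ZLS} Z.~Zhang, Z.~Ling and A.~Sarlette. Integral control on nonlinear spaces: two extensions. arXiv:1603.05499.
\bibitem{MMB} D.H.S.~Maithripala, T.W.U.~Madhushani and J.M.~Berg. A geometric PID control framework for mechanical systems. arXiv:1610.04395.
\bibitem{CBMM} R.S.~Chandrasekaran et al. Geometric PID controller for stabilization of nonholonomic mechanical systems on Lie groups. arXiv:2111.07061.
\bibitem{Brockett} R.W.~Brockett. Asymptotic stability and feedback stabilization. In \emph{Differential Geometric Control Theory}, Birkh\"auser, 1983.
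\bibitem{RCS} N.~Raj, L.J.~Colombo and A.~Simha. Structure preserving reduced attitude control of gyroscopes. arXiv:2012.05468.
\bibitem{ZF} D.E.~Zlotnik and J.R.~Forbes. Higher-order nonlinear complementary filtering on Lie groups. arXiv:1804.02414.
\bibitem{Aslam} F.~Aslam et al. Geometrization of higher-order linear control laws for attitude control on $SO(3)$. Preprint, 2025.
\bibitem{KK} I.~Karafyllis and M.~Krstic. Nonlinear stabilization under sampled and delayed measurements, and with inputs subject to delay and zero-order hold. arXiv:1012.2316.
\bibitem{BK} N.~Bekiaris-Liberis and M.~Krstic. Predictor-feedback stabilization of multi-input nonlinear systems. arXiv:1508.05756.
\bibitem{Egan} N.V.~Kuznetsov, M.Y.~Lobachev, M.V.~Yuldashev and R.V.~Yuldashev. The Egan problem on the pull-in range of type 2 PLLs. \emph{IEEE Trans. Circuits and Systems II} 68, 2021.
\bibitem{KN} S.~Kobayashi and K.~Nomizu. \emph{Foundations of Differential Geometry}, vol.~I. Interscience, 1963.
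\bibitem{LO} P.~Lucibello and G.~Oriolo. Robust stabilization via iterative state steering with an application to chained-form systems. \emph{Automatica} 37:71--79, 2001.
\bibitem{MS} P.~Morin and C.~Samson. Exponential stabilization of nonlinear driftless systems with robustness to unmodeled dynamics. \emph{ESAIM: COCV} 4:1--35, 1999.
\bibitem{CJL} Y.~Chitour, F.~Jean and R.~Long. A global steering method for nonholonomic systems. arXiv:1206.6645.
\bibitem{LT} H.~Logemann and S.~Townley. Low-gain control of uncertain regular linear systems. \emph{SIAM J. Control Optim.} 35:78--116, 1997.
\bibitem{ABB} A.~Agrachev, D.~Barilari and U.~Boscain. \emph{A Comprehensive Introduction to Sub-Riemannian Geometry}. Cambridge University Press, 2019.
\bibitem{Bellaiche} A.~Bella\"iche. The tangent space in sub-Riemannian geometry. In \emph{Sub-Riemannian Geometry}, Birkh\"auser, 1996.
\bibitem{HVL} J.K.~Hale and S.M.~Verduyn Lunel. \emph{Introduction to Functional Differential Equations}. Springer, 1993.
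\bibitem{Boyd} S.~Boyd, L.~El Ghaoui, E.~Feron and V.~Balakrishnan. \emph{Linear Matrix Inequalities in System and Control Theory}. SIAM, 1994.
\bibitem{Arimoto} S.~Arimoto. \emph{Control Theory of Non-linear Mechanical Systems}. Oxford University Press, 1996.
\bibitem{BB} S.P.~Bhat and D.S.~Bernstein. A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon. \emph{Systems \& Control Letters} 39:63--70, 2000.
\end{thebibliography}

\end{document}
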